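# Shared Weights Collapse the Identified Set of a Top-$K$ Censored Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$K$ API shows $K$ of the $V$ next-token scores. Nie et al. (2026) computed the ambiguity this leaves at one position and showed that it persists across unrelated positions. They left open what happens when queries are adaptive and all positions share one weight vector. We answer this for Llama- and Qwen-type transformers, for almost every value of the $P$ weights, on arbitrary sets of non-constant prompts. One normalized log-probability per prompt determines the whole next-token distribution, up to finitely many possibilities for bounded weights, at all but $P$ prompts. Moreover, every weight vector that reproduces the answers has exactly the teacher's distributions, up to a single permutation of the vocabulary, at all but $6VP$ prompts. The permutation fixes every frequently displayed token and cannot be removed in general. A companion theorem covers APIs that withhold the normalizer. The results are information-theoretic.

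## 1 Introduction

Providers truncate log-probabilities in the hope that the hidden part of each distribution stays private. The hidden scores, however, are computed from the same weights as the visible ones. After many queries, is anything still hidden?

Existing theory treats one position at a time. Nie et al. (2026) find the total-variation diameter of the set of distributions compatible with one answer. For normalized scores it is typically the entire tail mass. They also show that minimax risk does not decay over non-adaptive queries when the positions are unrelated, and they explicitly exclude adaptivity and shared weights. Khanbayov and Kurban (2026) add the output layer: even when that layer is known, one answer identifies the distribution only if $K$ exceeds the hidden width. Both analyses suggest that $K\le 20$ hides a great deal.

**This paper.** We study the set of weight vectors compatible with an entire transcript, and the conclusion reverses already at $K=1$. The reciprocal of the top probability is a sum of $V$ exponentials. As the output scale varies, the nonconstant exponentials belonging to different prompts and tokens are algebraically independent. A model with $P$ parameters can therefore trade one term against another on only a bounded number of prompts. On the remaining prompts, preserving the sum means preserving its terms.

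**Contributions.**

1. **An exact composition law** (§3). We compute the local dimension of the identified set for every set of prompts. Continuous ambiguity is confined to at most $P$ prompts.
2. **Global recovery** (§4.1). Every consistent weight vector, however far from the teacher, agrees with it up to one relabeling of tokens outside $6VP$ prompts. The per-position tail mass is replaced by the mass of tokens that are rarely displayed anywhere in the transcript.
3. **The role of the normalizer** (§4.2). With relative scores and $K\ge2$, finite identification still holds for tokens linked by being displayed together. With an untied output layer, a token that is never displayed retains a continuum of values.

No logit bias, soft prompts, sampled text or knowledge of any weight is needed. The attacker need not choose the prompts: the distinct prefixes of an off-task corpus will do.

## 2 Related Work

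**Model extraction attacks.** Carlini et al. (2024) and Finlayson et al. (2024) recover the output layer up to symmetries, using logit bias to rebuild full logit vectors. Golowich et al. (2025) learn low-logit-rank models from full logits. Without logit bias, Ellis et al. (2026) infer architectural properties, and Finlayson et al. (2026) approximate the output layer from long token rankings. Closest in spirit, Che et al. (2026) show experimentally that adapters on a known base model can be recovered from top-5 outputs. We prove identification of the censored scores with all weights unknown.

**Identifiability of networks.** Sontag (2002) shows that $2P+1$ generic experiments separate the functions of an analytic family; see Grohs and Trödler (2026) for tanh networks. These results use generic continuous inputs and concern the function being observed. Our inputs are discrete and arbitrary, and our target is a set of outputs that is not observed. Konda (2026) studies Llama-style decoders through uncensored logits. Nikolaou et al. (2026) prove that transformers generically separate prompts. We borrow their method of combining analyticity with an explicit choice of weights, and we use a pole argument in the style of Fefferman (1994).

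**Rigidity and transcendence.** Our rank formula has the form of the theorems of Rado (1942) and Lovász (1977) on choosing one vector from each of several subspaces. Comparing two points of a generic fiber through their common local image is standard in global rigidity (Connelly, 2005; Gortler et al., 2010). Counting transcendence degrees of exponentials goes back to Ax (1971), although we do not need his theorem. The last step of Theorem 6 is a version of the uniqueness argument for unlabeled PCA (Yao et al., 2021).

## 3 The Identified Set under Shared Weights

### 3.1 Observation Model

Let $\mathcal X$ be a countable set of prompts and let $V\ge3$. An architecture assigns to each $x\in\mathcal X$ a real-analytic logit map $z(x;\cdot):\mathbb R^P\to\mathbb R^V$. Write $p_\theta(\cdot\mid x)=\operatorname{softmax}z(x;\theta)$. A *normalized* top-$K$ API displays the $K\ge1$ most likely tokens and their probabilities.

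**Definition 1 (Identified set).** For a teacher $\theta$ and a finite set $S\subset\mathcal X$, let $\mathcal I_S(\theta)$ be the set of $\theta'\in\mathbb R^P$ that give the same answers on $S$. If $u_x$ is the teacher's top token at $x$, then
$$\mathcal I_S(\theta)\subset\mathcal F_S(\theta):=\{\theta':p_{\theta'}(u_x\mid x)=p_\theta(u_x\mid x)\text{ for all }x\in S\}.$$

Each theorem excludes one Lebesgue-null set of teachers and then holds for all finite $S$ simultaneously. Adaptive queries are therefore covered.

### 3.2 Architectures

We use three conditions.

- **(S) Scale.** The weights split as $\theta=(\beta,\gamma)$, and $z(x;\beta,\gamma)$ is linear in $\gamma$. We write $\theta^s=(\beta,s\gamma)$.
- **(I) Independence.** The functions $z_v(x;\cdot)-z_V(x;\cdot)$, for $x\in\mathcal X$ and $v<V$, are linearly independent over $\mathbb Q$.
- **(B) Bottleneck.** Some $d$ with $1\le d\le\min(P,V-2)$ has the following property. For any $d+1$ distinct prompts, let $Z(\theta)$ have their centered logit vectors as columns. Then the closure of $\{Z(\theta)\Lambda:\theta\in\mathbb R^P,\ \Lambda\text{ diagonal}\}$ is the set of all $V\times(d+1)$ matrices with zero column sums and rank at most $d$.

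By a *decoder* we mean a pre-norm residual transformer with these properties:

- It has at least two blocks, width $d\ge2$, and $V\ge d+2$.
- Each norm is RMSNorm, $\nu(h)=h/\sqrt{\|h\|^2/d+\varepsilon}$ with $\varepsilon>0$, followed by a learned gain.
- Attention is causal softmax attention with rotary encoding, one frequency being the standard value $1$. Grouped queries and query–key normalization are allowed.
- Each MLP is a SwiGLU layer with $m\ge d+2$ neurons. A neuron maps $n$ to $\operatorname{silu}(\langle a,n\rangle)\langle b,n\rangle$, where $\operatorname{silu}(t)=t\sigma(t)$ and $\sigma$ is the logistic function.
- The logits are $W\operatorname{diag}(\gamma)\nu(h_x)$, where $h_x$ is the final residual at the last position. The matrix $W$ may be tied to the embeddings or untied.

For decoders, $\mathcal X$ consists of all strings containing at least two different tokens. The Qwen3 and Llama-3.2 architectures used by Nie et al. are decoders.

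**Proposition 2.** *Every decoder satisfies (S), (I) and (B). In addition, the gate pre-activations $\alpha_{x,k}$ of its last MLP, for $x\in\mathcal X$ and $k\le m$, are linearly independent over $\mathbb Q$ as functions of the weights.*

The proof is in Appendix A.1.

The zero set of a nonzero analytic function is null. Hence, under (I), almost every $\theta$ is *free*, meaning that the values at $\theta$ of the functions in (I) are linearly independent over $\mathbb Q$. A free model has no tied logits. Likewise, an analytic Jacobian attains its maximal rank, the *generic rank*, almost everywhere.

We repeatedly use one elementary fact, which holds because distinct monomials grow at distinct rates.

> **(E)** If real numbers $a_1,\dots,a_k$ are linearly independent over $\mathbb Q$, then the functions $s,e^{a_1s},\dots,e^{a_ks}$ are algebraically independent over $\mathbb R$.

### 3.3 Exact Dimension

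For $T\subset S$, let $R(T)\le P$ be the generic rank of the Jacobian of all logit differences on $T$. This is the number of degrees of freedom that uncensored access to $T$ would reveal.

**Theorem 3 (Composition law).** *Assume (S) and (I). For almost every $\theta$ and every finite $S$, the following hold.*

*(a) There is $S_0\subset S$ with $|S_0|\le P$ such that the tuple $(p_{\theta'}(\cdot\mid x))_{x\in S\setminus S_0}$ takes finitely many values on every bounded subset of $\mathcal F_{S_0}(\theta)$.*

*(b) Near $\theta$, the tuples $(p_{\theta'}(\cdot\mid x))_{x\in S}$ with $\theta'\in\mathcal F_S(\theta)$ form a manifold of dimension $R(S)-r(S)$, where*
$$r(S)=\min_{T\subset S}\bigl(|S\setminus T|+R(T)\bigr).\tag{1}$$

*(c) For all but at most $P$ prompts $x\in S$, the distribution $p_{\theta'}(\cdot\mid x)$ takes finitely many values on every bounded subset of $\mathcal F_{S\setminus\{x\}}(\theta)$.*

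There are only countably many choices of $S$ and of the tokens $(u_x)$, so we may fix them before discarding a null set. Define
$$y_{x,v}=z_v(x;\cdot)-z_{u_x}(x;\cdot),\qquad F_x=\sum_{v\ne u_x}e^{y_{x,v}}=\frac1{p(u_x\mid x)}-1.$$
Let $r=r(S)$ denote the generic rank of $F=(F_x)_{x\in S}$; we will show that it satisfies (1). A *basis* is a set $S_0$ of $r\le P$ prompts such that $f=(F_x)_{x\in S_0}$ has generic rank $r$.

**Lemma 4.** *If $S_0$ is a basis and $x\in S\setminus S_0$, then every $\nabla y_{x,v}$ lies in the row space of $\nabla f$ almost everywhere.*

*Proof.* Take a free $\theta$ at which $\nabla f$ has rank $r$, and put $a_{x,v}=y_{x,v}(\theta)$. By (S), $y_{x,v}(\theta^s)=sa_{x,v}$, and $\nabla y_{x,v}(\theta^s)$ is polynomial in $s$. Thus $\nabla f(\theta^s)$ is a rank-$r$ matrix over the field
$$\mathbb L=\mathbb R\bigl(s,\ e^{sa_{x',v}}:x'\in S_0,\ v\ne u_{x'}\bigr).$$
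Let $\xi\in\mathbb L^P$ be in its kernel. Since $\nabla F$ never has rank above $r$,
$$0=\nabla F_x(\theta^s)\,\xi=\sum_{v\ne u_x}e^{sa_{x,v}}\bigl(\nabla y_{x,v}(\theta^s)\,\xi\bigr).$$
The coefficients in parentheses lie in $\mathbb L$. By (E), the exponentials are algebraically independent over $\mathbb L$, so each coefficient vanishes. Therefore all $(r+1)$-minors of $\nabla(f,y_{x,v})(\theta^s)$ vanish identically in $s$. Set $s=1$. ∎

**Lemma 5.** *Let $f:\mathbb R^P\to\mathbb R^r$ be analytic of generic rank $r$. Then preimages of null sets under $f$ are null, and $f(\theta)$ is a regular value for almost every $\theta$. Suppose also that $y$ is analytic and that $\nabla y$ lies in the row space of $\nabla f$ almost everywhere. Then $y$ takes finitely many values on every bounded subset of a regular level set of $f$.*

*Proof.* The map $f$ is a submersion off a null set, which gives the first claim. Sard's theorem then gives the second. The $(r+1)$-minors of $\nabla(f,y)$ vanish everywhere by continuity, so $y$ is locally constant on each regular level set. That set is closed, and the last claim follows by compactness. ∎

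*Proof of Theorem 3.* Lemmas 4 and 5 give (a) for every basis $S_0$. They also give (c), because at most $P$ prompts belong to every basis.

For (b), $F$ is a function of the logit differences. The constant rank theorem therefore gives dimension $R(S)-r(S)$, and we have $r(S)\le|S\setminus T|+R(T)$ for every $T$.

For equality, let $T$ be the union of all minimal sets of prompts whose gradients $\nabla F_x$ are generically dependent. Prompts outside $T$ occur in no dependency, so $r(S)=|S\setminus T|+r(T)$. Every $x\in T$ is omitted by some basis of $T$. Lemma 4 applied to $T$ gives $R(T)=r(T)$. ∎

**Remark (The top probability is a maximal leak).** The upper bound in (1) holds for any API that returns one smooth scalar function of each distribution. No such API reveals more degrees of freedom than the top probability does.

**Remark (Unqueried prompts).** Suppose $N+1$ distinct prompts are exchangeable and only the first $N$ are queried. By (c), the whole distribution at the last prompt is finitely identified with probability at least $1-P/(N+1)$.

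**Remark (Sharpness).** Take $V=3$ and give each of $N$ prompts two free logits. Conditions (S) and (I) hold with $P=2N$, and every prompt remains continuously ambiguous. Under these hypotheses, the bound in (a) is thus optimal up to a factor of two.

## 4 Global Recovery and Relative-Score Extension

### 4.1 Recovery up to One Permutation

Theorem 3 does not exclude a distant weight vector with the same answers and an unrelated tail. Our main theorem does.

**Theorem 6 (Global identification).** *Assume (S), (I) and (B). For almost every $\theta$, every finite $S$ and every $\theta'\in\mathcal F_S(\theta)$, there are a permutation $\pi$ of the vocabulary and a set $E\subset S$ with $|E|\le6VP$ such that*
$$p_{\theta'}(v\mid x)=p_\theta(\pi(v)\mid x)\qquad\text{for all tokens }v\text{ and all }x\in S\setminus E.$$
*Without (B), the same holds with $\pi$ depending on $x$.*

*Proof sketch (full proof in Appendix A.2).* For almost every teacher, neighborhoods of $\theta$ and $\theta'$ produce the same answer vectors. A small change in the temperature of $\theta'$ can therefore be imitated by a path through $\theta$. The first $3V-4$ derivatives of this path involve only $O(VP)$ quantities, so at all but $O(VP)$ prompts the teacher's exponentials are independent of them. At those prompts, the derivatives give moment identities that force the two sums of exponentials to match term by term. Condition (B) makes the matchings agree across prompts. ∎

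**Corollary 7 (What remains hidden).** *In the setting of Theorem 6, let $|S|=N$, and let $\mathcal R$ be the set of tokens displayed at no more than $6VP$ prompts of $S$. Every $\theta'\in\mathcal I_S(\theta)$ satisfies*
$$\frac1N\sum_{x\in S}\operatorname{TV}\bigl(p_\theta(\cdot\mid x),p_{\theta'}(\cdot\mid x)\bigr)\le\frac{6VP}N+\frac1N\sum_{x\in S}p_\theta(\mathcal R\mid x).$$

*Proof.* We may assume $\theta$ is free. A token $u\notin\mathcal R$ is displayed at some $x\notin E$. There $p_\theta(\pi(u)\mid x)=p_{\theta'}(u\mid x)=p_\theta(u\mid x)$, and so $\pi(u)=u$. Thus outside $E$ the two models differ only by a permutation of $\mathcal R$. ∎

The permutation is necessary. In an untied decoder, permuting the rows of $W$ for never-displayed tokens changes no answer. Outside $E$, censoring hides only the names of the tokens in $\mathcal R$. The sorted probabilities, and hence the entropy, are recovered exactly.

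### 4.2 Relative Scores

The primary model of Nie et al. withholds the normalizer. Let $\mathcal I^{\rm rel}_S(\theta)$ be the identified set when the API returns the top $K$ tokens and their logit differences. Call two tokens *linked over $T$* if they are connected in the graph whose edges are the pairs displayed together at some prompt of $T$.

**Theorem 8 (Relative scores).** *Consider a decoder and $K\ge2$. For almost every $\theta$ and every finite $S$, there is $S_0\subset S$ with $|S_0|\le P$ such that the tuple of differences*
$$z_u(x;\theta')-z_v(x;\theta'),\qquad x\in S\setminus S_0,\quad u,v\text{ linked over }S\setminus S_0,$$
*takes finitely many values on every bounded subset of $\mathcal I^{\rm rel}_S(\theta)$.*

*If $W$ is untied and $v$ is never displayed, then $z_v(x;\theta')-z_{u_x}(x;\theta')$ takes a continuum of values for every $x\in S$, even for $\theta'$ near $\theta$.*

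In the first statement, $u$ and $v$ need not be displayed at $x$. The proof, in Appendix A.3, uses the exponentials in the last MLP in place of those in the softmax.

Theorems 3 and 8 show a qualitative gap between the two interfaces. Outside $P$ prompts, one normalized probability per prompt leaves only finite ambiguity about tokens that are never shown. For an untied decoder, relative scores leave a continuum however many prompts are queried.

### 4.3 Rounded Answers

**Proposition 9.** *For almost every $\theta$, every finite $S$ and every compact $\Theta\subset\mathbb R^P$, there are $c,\delta_0>0$ with the following property. If $\theta'\in\Theta$ and $|p_{\theta'}(u_x\mid x)-p_\theta(u_x\mid x)|\le\delta\le\delta_0$ for all $x\in S$, then $\theta'$ is within $c\delta$ of $\mathcal F_S(\theta)$.*

The conclusions about $\mathcal F_S(\theta)$ therefore hold up to error $O(\delta)$ under sufficiently fine rounding. The proof is in Appendix A.4.

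## 5 Conclusion

The per-position ambiguity of top-$K$ censoring does not survive weight sharing. For almost every teacher, the top probability removes all continuous ambiguity outside $P$ prompts. Outside $6VP$ prompts, any consistent model differs from the teacher only by a relabeling of rarely displayed tokens. Further protection must come from another source, such as limits on queries, precision or computation.

**Limitations.** We give no efficient attack and no bound on the constants in Proposition 9, so nothing here shows that recovery is possible at bf16 precision. Competing models are assumed to have the teacher's architecture. The null set is avoided almost surely after any absolutely continuous perturbation of the weights, but we cannot certify a given checkpoint. The count $6VP$ is large: about $5\times10^{14}$ positions for Qwen3-0.6B, against $6\times10^8$ in Theorems 3 and 8. We do not know whether Theorem 6 holds with $O(P)$ exceptions.

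## A Full Proofs

### A.1 Proof of Proposition 2

All operations are analytic because $\varepsilon>0$. The final gain $\gamma$ gives (S). To *switch off* a sublayer means to set its output matrix to zero.

**Separation.** Let $x\ne x'$. We first find weights for which their last-position residuals after the first attention sublayer are linearly independent. If the last tokens differ, switch off the sublayer and choose independent embeddings.

Otherwise, choose a token $b$ of $x$. If the lengths agree, choose it at a position where $x$ and $x'$ differ. Let $I_x\subset\{0,\dots,|x|-1\}$ be the set of distances from the last position at which $b$ occurs. Then $I_x$ is a nonempty proper subset, and $(|x|,I_x)\ne(|x'|,I_{x'})$.

Embed $b$ as $e_1+e_2$ and every other token as $e_1-e_2$. Use one head whose query and key read the first coordinate into the rotary plane of frequency $1$. Its score at distance $j$ is $t\cos j$, where $t$ is set by the query weights or query gain. Let the head write the attention-weighted indicator of $b$ into $e_2$. It adds $H_x(t)e_2$ to the residual, where
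$$H_x(t)=\frac{\sum_{j\in I_x}e^{t\cos j}}{\sum_{0\le j<|x|}e^{t\cos j}}.$$

The numbers $\cos j$, $j\ge0$, are linearly independent over $\mathbb Q$, because $e^{\sqrt{-1}}$ is transcendental by Lindemann's theorem. By (E), $H_x$ is a nonconstant reduced ratio of linear forms in independent variables, and it determines $(|x|,I_x)$. So $H_x(t)\ne H_{x'}(t)$ for some $t$. The two residuals are then distinct and both have first coordinate $1$, so they are independent.

Switching off later sublayers and using analyticity gives the following. For almost all weights, the residuals of distinct prompts are pairwise independent at every point after the first attention sublayer.

**Independence.** Fix finitely many prompts and one MLP. Choose the preceding weights generically, so that its input residuals $g_x$ are pairwise independent. Keep a single neuron, with nonzero activations $\phi_x$ and output column $c\in\mathbb R^d$. Then
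$$\nu(g_x+\phi_xc)=(g_x+\phi_xc)\,Q_x(c)^{-1/2},\qquad Q_x(c)=\|g_x+\phi_xc\|^2/d+\varepsilon .$$
The quadratics $Q_x$ have no real zeros, so they are irreducible in $\mathbb R[c]$. They are pairwise non-proportional because their minimizers $-g_x/\phi_x$ differ. Square roots of non-proportional irreducible polynomials are linearly independent over $\mathbb R(c)$. Hence, for vectors $\ell_x\in\mathbb R^d$,
$$\sum_x\langle\ell_x,\nu(g_x+\phi_xc)\rangle=0\ \text{ for all }c\quad\Longrightarrow\quad\ell_x=0\ \text{ for all }x.\tag{2}$$

Suppose $\sum_x\langle q_x,z(x;\cdot)\rangle\equiv0$ with $q_x\in\mathbb Q^V$. Applying (2) to the last MLP gives $\operatorname{diag}(\gamma)W^\top q_x=0$ for almost all $W$ and $\gamma$, whether or not $W$ is tied. Thus $q_x=0$, which proves (I).

For the gates, switch off the last attention sublayer and apply (2) to the preceding MLP. A relation $\sum_{x,k}q_{x,k}\alpha_{x,k}\equiv0$ gives $\sum_kq_{x,k}a_k=0$ for almost all gate rows $a_k$. Thus all $q_{x,k}=0$.

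**Bottleneck.** Clearly $\operatorname{rank}Z(\theta)\le d$. Fix $d+1$ prompts and generic weights before the last MLP. Its normalized inputs $n_x$ are then pairwise independent.

The functions $(a,b)\mapsto\operatorname{silu}(\langle a,n_x\rangle)\langle b,n_x\rangle$ are linearly independent. To see this, choose $a$ and $b$ so that the numbers $|\langle a,n_x\rangle|$ are distinct and nonzero and all $\langle b,n_x\rangle\ne0$. Replace $a$ by $ta$ and continue to complex $t$. In any nontrivial combination, the term with the largest $|\langle a,n_x\rangle|$ has a pole closer to $0$ than every pole of the other terms.

Thus some $d+1$ neurons have an invertible activation matrix on these prompts, and the output matrix can place the $d+1$ final residuals anywhere. After rescaling columns, we obtain the centering of $WH$ for every $H\in\mathbb R^{d\times(d+1)}$ and almost every $W$. These matrices are dense in the set required by (B). ∎

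### A.2 Proof of Theorem 6

Keep the notation of §3.3, fix a basis, and let $M=V-1$.

**Step 1: The two models have the same local image.** Cover the regular points of $f$ by countably many open sets $U_i$, each a box in analytic coordinates $(f,\eta_i)$. Since $\nabla F$ has rank $r$ there, $F=G_i\circ f$ on $U_i$ for some analytic $G_i$.

On the box $f(U_i)\cap f(U_j)$, the maps $G_i$ and $G_j$ agree either everywhere or only on a null set. Discard the teachers for which $f(\theta)$ is a critical value or lies in one of these null sets. By Lemma 5 they form a null set.

Now let $\theta'\in\mathcal F_S(\theta)$. Both points are regular, say $\theta\in U_i$ and $\theta'\in U_j$. The maps $G_i$ and $G_j$ agree at $f(\theta)$, hence everywhere on the overlap. Consequently $F(\theta_1)=F(\theta_2)$ throughout
$$\Gamma=\{(\theta_1,\theta_2)\in U_i\times U_j:f(\theta_1)=f(\theta_2)\}.$$
The set $\Gamma$ contains $(\theta,\theta')$ and is a box in the coordinates $(f,\eta_i,\eta_j)$. Both of its projections to $\mathbb R^P$ are submersions.

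By avoiding a null subset of $\Gamma$, choose $(\theta_1,\theta_2)\in\Gamma$ with two properties:

- Both $\theta_1$ and $\theta_2$ are free.
- Every equation $y_{x,w}(\theta_2)=y_{x,v}(\theta_1)$ that holds at this point holds on all of $\Gamma$.

**Step 2: Moment identities.** For $(s,t)$ near $(1,0)$, define analytic maps $\psi(s)\in U_j$ and $\varphi(s,t)\in U_i$ by their coordinates:
$$\psi(s):\ \bigl(f(\theta_1^s),\ \eta_j(\theta_2)\bigr),\qquad\varphi(s,t):\ \bigl(f(\psi(s)^{1+t}),\ \eta_i(\theta_1^s)\bigr).$$
Then $\psi(1)=\theta_2$, $\varphi(s,0)=\theta_1^s$, and $(\varphi(s,t),\psi(s)^{1+t})\in\Gamma$.

Work in the field $\mathbb M$ of real meromorphic germs at $s=1$, and denote $d/ds$ by a dot. For a prompt $x$ and tokens $v,w\ne u_x$, put
$$a_v=y_{x,v}(\theta_1),\qquad Y_v=e^{sa_v},\qquad b_w=y_{x,w}(\psi(s)),\qquad B_w=e^{b_w}.$$
The $b_w$ are distinct because $\theta_2$ is free. Equality of $F_x$ on $\Gamma$ reads
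$$\sum_v e^{y_{x,v}(\varphi(s,t))}=\sum_we^{(1+t)b_w}.$$

Let $\mathbb K_0\subset\mathbb M$ be generated over $\mathbb R(s)$ by the coordinates of $\partial_t^k\varphi(s,0)\in\mathbb M^P$ for $1\le k<3M$. Let $\mathbb K_1$ be obtained by also adjoining the $s$-derivatives of these generators. Neither field depends on $x$.

By (S), every partial derivative of $y_{x,v}$ at $\theta_1^s$ is polynomial in $s$. Differentiating $k$ times at $t=0$ therefore gives
$$\sum_vg_{k,v}Y_v=\sum_wB_w\,b_w^k\qquad(0\le k<3M),\tag{3}$$
with $g_{k,v}\in\mathbb K_0$ and $g_{0,v}=1$.

**Step 3: Few prompts are exceptional.** Let $E$ be the set of prompts whose $M$ germs $Y_v$ are algebraically dependent over $\mathbb K_1$. By (E), the $M|E|$ germs belonging to these prompts are algebraically independent over $\mathbb R(s)$. Over $\mathbb K_1$, their transcendence degree is at most $(M-1)|E|$. Hence
$$|E|\le\operatorname{trdeg}(\mathbb K_1/\mathbb R(s))\le2(3M-1)P=(6V-8)P.$$

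Let $\mathbb A_0$ and $\mathbb A_1$ be the fields of elements of $\mathbb M$ algebraic over $\mathbb K_0$ and $\mathbb K_1$, respectively. Differentiating a minimal polynomial shows that $d/ds$ maps $\mathbb A_0$ into $\mathbb A_1$. Fix $x\notin E$. Its germs $Y_v$ are algebraically independent over $\mathbb A_1$.

**Step 4: Each $b_w$ lies in $\mathbb A_0$.** Extend $(Y_v)$ to a transcendence basis of $\mathbb K_0(Y,b,B)$ over $\mathbb K_0$. Let $D$ be the partial derivation with respect to one member of this basis, extended uniquely to the whole field. It is a purely algebraic derivation, and we assume no relation between $DB_w$ and $Db_w$.

Since $D$ kills $\mathbb K_0$ and $DY_v\in\{0,1\}$, the operator $D^2$ kills the left side of (3). Thus, for $0\le k<3M$,
$$0=\sum_w\Bigl[(D^2B_w)\,b_w^k+(2\,DB_w\,Db_w+B_wD^2b_w)\,k\,b_w^{k-1}+B_w(Db_w)^2\,k(k-1)\,b_w^{k-2}\Bigr].$$
This is a confluent Vandermonde system with $M$ distinct nodes, each of multiplicity three, so it is nonsingular. It follows that $B_w(Db_w)^2=0$, that is, $Db_w=0$.

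These partial derivations span all derivations of the field over $\mathbb K_0$. In characteristic zero, an element killed by all of them is algebraic over $\mathbb K_0$. Hence $b_w\in\mathbb A_0$.

**Step 5: The terms match.** The equations (3) with $k<M$ form an ordinary Vandermonde system. Solving it gives
$$B_w=\sum_vc_{wv}Y_v,\qquad c_{wv}\in\mathbb A_0.$$
Differentiate in $s$, using $\dot B_w=\dot b_wB_w$ and $\dot Y_v=a_vY_v$. Comparing coefficients over $\mathbb A_1$ yields
$$\dot c_{wv}+a_vc_{wv}=\dot b_w\,c_{wv}.$$
So each $c_{wv}Y_v$ is a real constant multiple of $B_w$. If two such terms were nonzero for the same $w$, they would give a linear relation between two of the $Y_v$ over $\mathbb A_0$. Therefore $B_w=c_wY_{\pi_x(w)}$ for a single token $\pi_x(w)$ and some $c_w\in\mathbb A_0$.

Equation (3) with $k=0$ now says $\sum_wc_wY_{\pi_x(w)}=\sum_vY_v$. Hence $\pi_x$ is surjective, so it is bijective, and every $c_w=1$. At $s=1$ we get $y_{x,w}(\theta_2)=y_{x,\pi_x(w)}(\theta_1)$.

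By Step 1, this holds on all of $\Gamma$, including at $(\theta,\theta')$. Setting $\pi_x(u_x)=u_x$ proves the assertion without (B).

**Step 6: The permutations agree.** If at most $d$ prompts lie outside $E$, add them to $E$ and take $\pi$ to be the identity. Since $d\le P$, we still have $|E|\le6VP$.

Otherwise, suppose that two prompts outside $E$ have different permutations. Extend them to $d+1$ prompts outside $E$. Let $\Pi_1,\dots,\Pi_{d+1}$ be the corresponding permutation matrices, with $\Pi_1\ne\Pi_2$.

On $\Gamma$, applying $\Pi_k$ to the $k$th column of $Z(\theta_1)$, for each $k$, produces $Z(\theta_2)$, which has rank at most $d$. The first projection of $\Gamma$ is open, so by analyticity this rank bound holds for every $\theta_1\in\mathbb R^P$. By (B), the vectors $\Pi_1\zeta_1,\dots,\Pi_{d+1}\zeta_{d+1}$ are then dependent whenever $\zeta_1,\dots,\zeta_{d+1}$ are dependent zero-sum vectors.

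The matrix $\Pi_1^{-1}\Pi_2$ does not act as a scalar on the zero-sum subspace. If it did, it would commute with all permutations, which is impossible for $V\ge3$. So we can choose $\zeta_1=\zeta_2$ with $\Pi_1\zeta_1$ and $\Pi_2\zeta_2$ independent. Since $V-1\ge d+1$, the remaining $\zeta_k$ can be chosen to make all the $\Pi_k\zeta_k$ independent. This is a contradiction. ∎

### A.3 Proof of Theorem 8

Fix $S$ and the displayed tokens; there are again countably many choices. Let $f$ be a maximal family of displayed differences with generically independent gradients. Let $S_0$ be the set of at most $P$ prompts occurring in $f$. By Lemma 5, it suffices to show that the gradient of each difference in the statement lies in the row space of $\nabla f$ almost everywhere.

**Setup.** Write the last MLP as
$$h_x=g_x+Ct_x,\qquad t_{x,k}=q_{x,k}\,\sigma(\alpha_{x,k}),$$
where $C\in\mathbb R^{d\times m}$ and $q_{x,k}$ is $\alpha_{x,k}$ times the neuron's other linear form. A logit difference equals $\langle w,h_x\rangle/\rho(h_x)$, where $\rho(h)^2=\|h\|^2/d+\varepsilon$ and $w$ is a difference of two rows of $W\operatorname{diag}(\gamma)$.

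By Proposition 2, almost every $\theta$ has all of the following properties:

- It is free, and $\nabla f$ has full row rank at $\theta$.
- The numbers $\alpha_{x,k}(\theta)$ are linearly independent over $\mathbb Q$, and all $q_{x,k}(\theta)\ne0$.
- Every $d$ columns of $C$ are independent.

Fix such a $\theta$, and consider the curve obtained by multiplying its last gate matrix by $s$. Along this curve, $g_x,C,w,\alpha_{x,k},q_{x,k}$ and their gradients are polynomial in $s$, and $g_x,C,w$ are constant. After each row is multiplied by the corresponding $\rho^3$, the matrix $\nabla f$ has entries in
$$\mathbb L=\mathbb R\bigl(s,\ e^{s\alpha_{x,k}(\theta)}:x\in S_0,\ k\le m\bigr).$$
Let $\xi\in\mathbb L^P$ be in its kernel, and write $\delta$ for the derivative in direction $\xi$. By maximality of $f$, $\delta$ kills every displayed difference.

Fix $x\in S\setminus S_0$ and a difference displayed at $x$, with vector $w\ne0$. Drop the subscript $x$, and write $\circ$ for the entrywise product. Since $\sigma'=\sigma(1-\sigma)$,
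$$\delta h=\delta g+(\delta C)t+C(\lambda\circ t+\mu\circ t\circ t),$$
where $\lambda_k=\delta q_k/q_k+\delta\alpha_k$ and $\mu_k=-\delta\alpha_k/q_k$ lie in $\mathbb L$. The vanishing of the derivative of the displayed difference reads
$$\langle e(h),\delta h\rangle+\rho(h)^2\langle\delta w,h\rangle=0,\qquad e(h):=\rho(h)^2w-\langle w,h\rangle h/d.\tag{4}$$
By (E), $t_1,\dots,t_m$ are algebraically independent over $\mathbb L$. So (4) is a polynomial identity in $t$.

**The quadratic term vanishes.** The vectors $e(h)$, for $h\in\mathbb L^d$, span $\mathbb L^d$. Indeed, their span contains $e(0)=\varepsilon w$, and hence every $h$ with $\langle w,h\rangle\ne0$.

For $\kappa\in\ker C$, replace $t$ by $t+\tau\kappa$ in (4). This leaves $h$ unchanged. Since $C$ is surjective, the coefficient of $\tau^2$ gives $C(\mu\circ\kappa\circ\kappa)=0$. By polarization, $C(\mu\circ\kappa\circ\kappa')=0$ for all $\kappa,\kappa'\in\ker C$.

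Given $k$, choose kernel vectors whose supports have size $d+1$ and meet in exactly $d$ indices, including $k$. This is possible because $m\ge d+2$ and every $d$ columns are independent. Then $\mu\circ\kappa\circ\kappa'$ is a kernel vector supported on at most $d$ indices, so it is zero. Hence $\mu=0$.

**The residual moves by a rotation.** The coefficient of $\tau$ now shows that $\delta C+C\operatorname{diag}(\lambda)$ kills $\ker C$. So
$$\delta C+C\operatorname{diag}(\lambda)=AC\tag{5}$$
for some $A\in\mathbb L^{d\times d}$, and $\delta h=Ah+b$ with $b=\delta g-Ag$. Equation (4) becomes an identity in $\mathbb L[h]$:
$$\rho(h)^2\bigl(\langle w,Ah+b\rangle+\langle\delta w,h\rangle\bigr)=\langle w,h\rangle\,\langle h,Ah+b\rangle/d.$$

The quadratic $\rho^2$ is coprime to $\langle w,h\rangle$ because $\rho(0)^2=\varepsilon\ne0$. Therefore $\langle h,Ah+b\rangle$ is a scalar multiple of $\rho^2$, and evaluating at $0$ shows that the scalar is zero. Thus $b=0$ and $A$ is skew-symmetric. The identity then gives $\delta w=Aw$.

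**The rotation is the same at every prompt.** Equation (5) determines $A=A_x$ independently of which displayed difference was used. For $x,x'\in S\setminus S_0$, it gives
$$(A_x-A_{x'})c_k=(\lambda_{x,k}-\lambda_{x',k})\,c_k$$
for each column $c_k$ of $C$. Pair both sides with the nonzero real vector $c_k$. Skew-symmetry gives $\lambda_{x,k}=\lambda_{x',k}$, so $A_x=A_{x'}=:A$.

Summing along a path in the linking graph gives $\delta w=Aw$ for every linked pair. Also, $\delta h_x=Ah_x$ for every $x\in S\setminus S_0$. Since $A$ is skew-symmetric, $\delta$ kills $\langle w,h_x\rangle/\rho(h_x)$.

This holds for every $\xi$ in the kernel. Appending the gradient of this difference to $\nabla f$ therefore does not increase the rank along the curve. Evaluating the minors at $s=1$ proves the first assertion.

For the second assertion, a free teacher has no ties, so the logit of $v$ lies strictly below the $K$th logit at each prompt of $S$. Row $v$ of $W$ can therefore move in an open ball without changing any answer. Freeness also gives $\operatorname{diag}(\gamma)\nu(h_x)\ne0$, so the logit of $v$ sweeps out an interval at each $x$. ∎

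### A.4 Proof of Proposition 9

Assume that $f(\theta)$ is a regular value. Cover the compact set $\Theta\cap\mathcal F_S(\theta)$ by finitely many coordinate boxes as in Appendix A.2. Take each to meet $\mathcal F_S(\theta)$ and to be relatively compact in a chart.

On each box, $F$ is a function of $f$, so the slice $f=f(\theta)$ lies in $\mathcal F_S(\theta)$. The distance from a point $\theta'$ of the box to that slice is at most a constant times $\|f(\theta')-f(\theta)\|$.

On the compact remainder of $\Theta$, the quantity $\|F(\theta')-F(\theta)\|$ is bounded away from zero. Finally, $F_x=1/p(u_x\mid x)-1$ is Lipschitz in the probability over the range attained on $\Theta\cup\{\theta\}$. So for small $\delta$, the point $\theta'$ lies in one of the boxes and is within $c\delta$ of its slice. ∎
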